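# Learning Alone in the Jungle

Claude

*Autonomous unpublished manuscript*

### (What Agreement Costs When All Nodes Sample the Same Distribution)

## Abstract

Byzantine collaborative learning with heterogeneous data is known to be equivalent to *averaging agreement*, which $n$ asynchronous nodes can solve despite $f$ faults exactly when $n>3f$. We ask what remains of this threshold when all nodes sample the *same* distribution. It becomes a threshold for sample complexity. Suppose that the nodes share a seed and must agree, up to $\delta$, on a $\delta$-stationary point of a smooth nonconvex loss on $\mathbb R^d$. For $n>3f$, a dimension-free polynomial number of samples suffices. For $n\le 3f$, we prove that the optimal number is
$$\min\{d,\ e^{\Theta(1/\delta^2)}\},$$
up to factors polynomial in $n/\delta$, and that it is attained without any communication. The lower bound follows from a statement that involves no faults: two learners with shared randomness, unlimited computation and $o(d/\log^5 d)$ samples each cannot reliably find approximate stationary points within a constant distance of one another. Its proof embeds a hyperbolic half-ball into the loss landscape.

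## 1 Introduction

Machines that train a model together have two reasons to communicate. Each one lacks data that the others hold, and all of them want to end up with the same model. If every machine can sample the same distribution, the first reason disappears. Any of them can run stochastic gradient descent alone and reach gradient norm $\delta$ after $O(\delta^{-4})$ samples, in any dimension [2]. Only the need to agree is left.

El-Mhamdi, Farhadkhani, Guerraoui, Guirguis, Hoang and Rouault [1] formalized collaborative learning among $n$ asynchronous nodes, $f$ of which are Byzantine. When the heterogeneity $K$ of the local gradients is positive, they proved the problem equivalent to averaging agreement, and hence impossible for $n\le3f$. For $K=0$ they gave a simpler algorithm, Hom-Learn, which still calls averaging agreement at every step. Their converse reduction hands a different loss to each node, so it does not show that these calls are needed.

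*Do nodes with identically distributed data need averaging agreement at all?* We show that they can do without it, and we determine the price.

**Contributions.** Our results are summarized below.

| Setting | Samples per node |
|---|---|
| $n>3f$ | $(n/\delta)^{O(1)}$ |
| $n\le3f$, convex loss | $(n/\delta)^{O(1)}$ |
| $n\le3f$, nonconvex loss | $\min\{d,e^{\Theta(1/\delta^2)}\}\cdot(n/\delta)^{\pm O(1)}$ |

The main contribution is the lower bound in the last row. Gradient descent may double a small perturbation at each of its $\delta^{-2}$ steps. We prove that, in high dimension, *no* method escapes the resulting exponential cost. This holds even if the method sees each sampled loss in its entirety and may return any approximate stationary point, saddles included. The matching upper bounds use standard tools.

**Related work: Byzantine learning.** The closest work is [1], whose problem definition we keep. Its gradient overhead was later reduced in [3], again with a bounded fraction of faulty nodes. The error lower bounds of [1, 4, 5] are driven by heterogeneity and vanish with it. To our knowledge, the homogeneous problem with $n\le 3f$ has not been studied.

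**Related work: Reproducibility.** Ahn et al. [6] gave tight bounds on the distance between two runs of an optimizer. They treat convex losses, where the cost is polynomial and dimension-free. *Replicability* [7] asks two runs with a shared seed for *identical* outputs, which costs a factor of the dimension already for mean estimation [8]. Such bounds do not extend to *nearby* outputs. As Hopkins, Impagliazzo and Ye [9] observe, that relaxation is free for mean estimation, and they show that it is nearly free for PAC learning. For nonconvex losses, instability has been proved or measured for particular algorithms [10, 11]. Theorem 1 below applies to all algorithms.

Our proof borrows the Hilbert embedding of hyperbolic space from Faraut and Harzallah [12], a smoothing in the style of Lasry and Lions [13], and the argument by which Bogdanov and Mossel [14] limit the common bits extractable from correlated sources. Hyperbolic geometry has previously given lower bounds for optimization *on* curved spaces [15]. Our losses are defined on $\mathbb R^d$.

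**Structure.** Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 gives the matching algorithms. Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and Problem Definitions

### 2.1 Distributed computing assumptions

There are $n$ nodes, of which $f$ are Byzantine and $h=n-f\ge2$ are honest. Channels are authenticated and asynchronous: messages between honest nodes arrive after arbitrary finite delays. Nodes have private coins and, as in [1], a common random seed. Every honest node must output with probability one, and may keep relaying messages afterwards.

A single adversary controls the Byzantine nodes and the delays. It knows the data distribution, the seed and the whole past of the execution. It does not know future samples or private coins.

### 2.2 Machine learning assumptions

All honest nodes draw independent samples from one unknown distribution $\mathcal D$. We identify a sample $x$ with its continuously differentiable loss $\ell(\cdot,x):\mathbb R^d\to\mathbb R$, and write $\mathcal L=\mathbb E_{x\sim\mathcal D}\,\ell(\cdot,x)$. Norms are Euclidean. We adopt the four assumptions of [1], with their constants set to one.

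**Assumption 1.** We have $\mathcal L\ge0$ and $\mathcal L(0)\le1$, and $\nabla\mathcal L$ is $1$-Lipschitz. For every $\theta$, the vector $\nabla\ell(\theta,x)$ has mean $\nabla\mathcal L(\theta)$ and satisfies $\mathbb E\|\nabla\ell(\theta,x)-\nabla\mathcal L(\theta)\|^2\le1$.

We call such a distribution *admissible*. Our algorithms evaluate one gradient per sample. Our lower bounds allow arbitrary access to the sampled functions.

### 2.3 Homogeneous collaborative learning

For a family $\vec\theta$ of honest vectors, let $\bar\theta$ be its average and $\Delta_2(\vec\theta)$ its diameter.

**Definition 1.** A protocol solves *homogeneous learning with accuracy $\delta$* if, for every admissible $\mathcal D$ and every adversary, the honest outputs satisfy
$$\mathbb E\,\Delta_2(\vec\theta)^2\le\delta^2\qquad\text{and}\qquad\mathbb E\|\nabla\mathcal L(\bar\theta)\|^2\le\delta^2 .$$
We write $m^*(n,f,d,\delta)$ for the least $m$ such that some protocol does so with at most $m$ samples per node.

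This is the guarantee that Theorem 3 of [1] states for Hom-Learn.

### 2.4 Isolated learners

**Definition 2.** A *learner with $M$ samples* is a measurable map from $M$ sampled losses and a seed $\omega$ to $\mathbb R^d$. Two learners, possibly different, are *isolated* if they receive the same seed and independent samples from the same $\mathcal D$.

Private coins can be regarded as part of $\omega$.

## 3 The Threshold

### 3.1 Isolated learners cannot meet

**Theorem 1.** *There are universal constants $c_1>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $1\le M\le c_1d/\log^5d$. For any two isolated learners with $M$ samples each, there is an admissible $\mathcal D$ under which their outputs $\theta,\theta'$ satisfy*
$$\Pr\Big[\|\theta-\theta'\|\le\tfrac1{10}\ \text{ and }\ \max\{\|\nabla\mathcal L(\theta)\|,\|\nabla\mathcal L(\theta')\|\}\le\tfrac{c_1}{\sqrt{\log d}}\Big]<\tfrac9{10}.$$
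*Moreover, every sampled loss is nonnegative and $1$-smooth.*

The proof, in Appendix A, embeds a hyperbolic half-ball of radius $\Theta(\log d)$ and dimension $k+1\approx d/\log^3d$ at random in $\mathbb R^d$. The loss attracts the model to this set and pushes it away from the flat face. A convexity property of $\log\cosh$ ensures that *all* approximate stationary points lie near the curved face.

Each sample reveals a noisy copy of the set, without coordinates on it. The only point of the curved face that symmetry singles out is its pole, and exponential growth makes the pole impossible to locate. Meeting away from the pole amounts to extracting $k$ common random bits from the noisy copies, which takes nearly $k$ samples.

### 3.2 From collaborative learning to isolated learners

When $n\le3f$, the classical partition attack [16] turns two honest nodes into isolated learners. Appendix B combines it with Theorem 1 to prove the following.

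**Theorem 2.** *There is a universal $c>0$ such that, for $n\le3f$, $d\ge1$ and $0<\delta\le c$,*
$$m^*(n,f,d,\delta)\ \ge\ \frac{c\,\delta^{10}}{n}\,\min\{d,\ e^{c/\delta^2}\}.$$

## 4 Solutions to Homogeneous Learning

Let $0<\delta\le1$ and $J=\lceil64/\delta^2\rceil$. In each algorithm, node $j$ starts at $\theta_1^{(j)}=0$ and runs $J$ iterations. At iteration $t$, it computes the average $g_t^{(j)}$ of $b$ fresh stochastic gradients at $\theta_t^{(j)}$. The proofs are in Appendix C.

### 4.1 Any number of faults

Our first two algorithms send no messages, so the adversary cannot affect them. Both draw an index $*\in[J]$ uniformly using the seed.

* **Silent** sets $\theta^{(j)}_{t+1}=\theta^{(j)}_t-g^{(j)}_t$ and outputs $\theta_*^{(j)}$.
* **Silent-Round** sets $\theta^{(j)}_{t+1}=\mathrm{Round}_t(\theta^{(j)}_t-g^{(j)}_t)$ and outputs the projection of $\theta_*^{(j)}$ onto the ball of radius $J\delta$ around $0$.

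To define $\mathrm{Round}_t$, the seed generates an independent unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$ for each $t$, with the last coordinate read as time. A vector is mapped to the earliest point within distance $\delta/8$ of it. This is ball carving [17], used for shared rounding in the manner of [7].

**Theorem 3.** *For every $f$, Silent solves homogeneous learning with $n\,e^{O(1/\delta^2)}$ samples per node, and Silent-Round solves it with $O(n^2d\,\delta^{-16})$. On convex losses, Silent needs only $O(n\delta^{-8})$.*

### 4.2 Fewer than one third of faults

For comparison, we record a quantitative variant of Hom-Learn. After each gradient step, the nodes run the averaging agreement algorithm RB-TM of [1] on their models, with parameter $N=2$.

Since our adversary knows the seed, the output index is chosen by vote. For each $t\in[J]$, the nodes run Bracha's binary agreement [18], with node $j$ proposing $1$ if and only if $\|g_t^{(j)}\|\le\delta/2$. Node $j$ outputs $\theta_t^{(j)}$ for the first $t$ with decision $1$, or outputs $0$ if there is none.

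**Theorem 4.** *For $n>3f$, this protocol solves homogeneous learning with $O(n^2\delta^{-8})$ samples per node, in every dimension.*

Theorems 2–4 give the counterpart, for $K=0$, of the equivalence in [1].

**Corollary 1.** *Fix $n$ and $f$. As $\delta\to0$, the quantity $\sup_d m^*(n,f,d,\delta)$ is at most polynomial in $1/\delta$ if averaging agreement is solvable, that is, if $n>3f$. Otherwise it equals $e^{\Theta(1/\delta^2)}$.*

## 5 Conclusion

With identically distributed data, collaborative learning tolerates any number of Byzantine nodes. What averaging agreement provides is dimension-free efficiency. Once a third of the nodes are faulty, every protocol pays either for the dimension or for an exponential in $\delta^{-2}$, as silent nodes do. This cost is due to nonconvexity.

**Limitations.** Our bounds match only up to powers of $n/\delta$ and the constant in the exponent, none of which we optimized. Theorem 2 relies on asynchrony. The hard losses are artificial, and we make no claim that neural networks behave like them. Finally, as in [1], agreement concerns parameters, and distant parameters may still yield similar predictions.

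## References

[1] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, S. Rouault. Collaborative learning in the jungle. NeurIPS 2021. arXiv:2008.00742.

[2] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[3] S. Farhadkhani et al. Robust collaborative learning with linear gradient overhead. ICML 2023.

[4] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR 2022.

[5] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. NeurIPS 2023.

[6] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, G. I. Shamir. Reproducibility in optimization: theoretical framework and limits. NeurIPS 2022.

[7] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

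[8] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. FOCS 2024.

[9] M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200.

[10] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML 2018.

[11] C. Summers, M. Dinneen. Nondeterminism and instability in neural network optimization. ICML 2021.

[12] J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. Ann. Inst. Fourier, 1974.

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[14] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.

[15] L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS 2021.

[16] G. Bracha, S. Toueg. Asynchronous consensus and broadcast protocols. J. ACM, 1985.

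[17] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

[18] G. Bracha. Asynchronous Byzantine agreement protocols. Information and Computation, 1987.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

---

# Supplementary Material

## A Isolated Learners

### A.1 Preliminary lemmas

We use the hyperboloid model of $(k+1)$-dimensional hyperbolic space:
$$\mathbb H=\{z=(z_0,z_1,y)\in\mathbb R\times\mathbb R\times\mathbb R^k:\ z_0>0,\ B(z,z)=1\},$$
$$B(z,z')=z_0z_0'-z_1z_1'-y\cdot y'=\cosh\operatorname{dist}(z,z').$$
Put $\Psi=\log B$. Then
$$\operatorname{dist}-1\le\Psi\le\min\{\operatorname{dist},\operatorname{dist}^2\}.\tag{1}$$
Unit-speed geodesics have the form $z(t)=z\cosh t+\dot z\sinh t$. Along them, $B(z(t),z')$ equals its own second derivative. Hence $\Psi(z(t),z')$ has second derivative at most $1$.

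Let $o=(1,0,0)$ and $P=\{z\in\mathbb H:z_1=0\}$. For $T\ge4$ and $a\in P$, define the half-ball
$$Z(a)=\{z\in\mathbb H:\ z_1\ge0,\ \operatorname{dist}(z,a)\le T\}.$$
It is geodesically convex. On it, the depth $\operatorname{dep}(z)=\operatorname{arsinh}z_1$ is the distance to $P$, so it is $1$-Lipschitz and lies in $[0,T]$. We set
$$\beta=10^{-4},\qquad V(z)=\beta\,(T-\operatorname{dep}(z)).$$

The first lemma will rule out unwanted stationary points.

**Lemma 1.** *Let $p$ be a finitely supported probability measure on $Z(o)$, and let*
$$\Phi(z)=\tfrac12\mathbb E_{z'\sim p}\Psi(z,z')+V(z).$$
*Suppose that $\Phi(\tilde z)\ge\Phi(z)-\beta^2/4$ whenever $z\in\operatorname{supp}p$, $\tilde z\in Z(o)$ and $\operatorname{dist}(z,\tilde z)\le\beta$. Then $\operatorname{supp}p$ has diameter at most $60\beta$ and contains a point at distance at least $T-1$ from $o$.*

*Proof.* Consider a geodesic segment of length $\beta$ in $Z(o)$ that starts at $z\in\operatorname{supp}p$ with unit tangent $\dot z$. The hypothesis and the second-derivative bound give
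$$-\frac{\beta^2}4\le\frac\beta2\,\mathbb E_{z'}\frac{B(\dot z,z')}{B(z,z')}+\frac{\beta^2}4-\beta\big(\operatorname{dep}z(\beta)-\operatorname{dep}z\big).$$
Equivalently,
$$\mathbb E_{z'}\frac{B(\dot z,z')}{B(z,z')}\ge-\beta+2\big(\operatorname{dep}z(\beta)-\operatorname{dep}z\big).\tag{2}$$

Let $z,z^*$ realize the diameter $D$ of the support. To bound $D$, we may assume $D\ge\beta$. Move from $z$ toward $z^*$, so that $\dot z=(z^*-z\cosh D)/\sinh D$. Every $z'$ in the support has $B(z^*,z')\le\cosh D$, and therefore
$$\frac{B(\dot z,z')}{B(z,z')}\le-\coth D\,\Big(1-\frac1{B(z,z')}\Big).$$
The right side of (2) is at least $-3\beta$, so
$$\mathbb E_{z'}[1-1/B(z,z')]\le3\beta\tanh D.$$
The same bound holds for $z^*$. Each $z'$ is at distance at least $D/2$ from $z$ or from $z^*$, so adding the two bounds yields
$$1-\operatorname{sech}(D/2)\le6\beta\tanh D.$$
This forces $D\le1$. In that range the left side is at least $D^2/10$, and thus $D\le60\beta$.

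Now let $z$ minimize $z_1$ on the support, and suppose that $\operatorname{dist}(z,o)<T-1$. Take the unit tangent
$$\dot z=\frac{(0,1,0)+z_1z}{\sqrt{1+z_1^2}}.$$
Then $z_1(t)=\sinh(\operatorname{dep}z+t)$. The segment stays in $Z(o)$, and the right side of (2) equals $\beta$. On the other hand, $z_1'\ge z_1\ge0$ on the support, so
$$B(\dot z,z')=\frac{z_1B(z,z')-z_1'}{\sqrt{1+z_1^2}}\le B(z,z')-1 .$$
The left side of (2) is therefore at most $1-\operatorname{sech}D\le D^2/2\le1800\beta^2<\beta$, a contradiction. ∎

Next we turn a set into a smooth loss. Let $S\subset\mathbb R^d\times[0,\infty)$ be nonempty and compact, with elements $(v,s)$. Define
$$F_S(\theta)=\min_p\Big\{\mathbb E_p\big[\tfrac12\|\theta-v\|^2+s\big]+\tfrac12\|\theta-\mathbb E_pv\|^2\Big\},\tag{3}$$
where $p$ ranges over finitely supported probability measures on $S$.

**Lemma 2.** *The minimum is attained, and all minimizers $p$ have the same mean $w_S(\theta)=\mathbb E_pv$. Furthermore:*

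*(a) $\nabla F_S(\theta)=2(\theta-w_S(\theta))$, and this map is $2$-Lipschitz.*

*(b) Each atom of a minimizer $p$ minimizes over $S$ the function*
$$(v,s)\mapsto\tfrac12\mathbb E_{v'\sim p}\|v-v'\|^2+s-\nabla F_S(\theta)\cdot v .$$

*(c) Let $S,S'$ be within Hausdorff distance $\kappa$ for the norm $\|v\|+|s|$. Suppose that $\|v\|\le R$ on both sets, with $R\ge1$, and that $\|\theta\|\le2R$. Then*
$$\|w_S(\theta)-w_{S'}(\theta)\|\le\kappa+5\sqrt{R\kappa}.$$

*Proof.* The objective in (3) equals $Q(p)-\|\theta\|^2$, where
$$Q(p)=\tfrac12\|\mathbb E_pv-2\theta\|^2+\mathbb E_p[\tfrac12\|v\|^2+s].$$
The pair $(\mathbb E_pv,\ \mathbb E_p[\frac12\|v\|^2+s])$ ranges over a compact convex subset of $\mathbb R^{d+1}$. So the minimum is attained, and
$$\varphi(w)=\min\{\mathbb E_p[\tfrac12\|v\|^2+s]:\mathbb E_pv=w\}$$
is a proper closed convex function, equal to $+\infty$ where no such $p$ exists.

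Thus $F_S(\theta)+\|\theta\|^2$ is the Moreau envelope of $\varphi$ at $2\theta$, and $w_S(\theta)=\operatorname{prox}_\varphi(2\theta)$ is unique. Differentiating gives $\nabla F_S(\theta)=(I-2\operatorname{prox}_\varphi)(2\theta)$. The reflection $I-2\operatorname{prox}_\varphi$ is nonexpansive, which proves (a).

Shifting mass from an atom to another point of $S$ cannot decrease $Q$. Hence each atom minimizes $\frac12\|v\|^2+s+(w_S(\theta)-2\theta)\cdot v$. This differs from the function in (b) by a constant.

For (c), move each atom of a measure on one set to a point of the other set within distance $\kappa$. This changes the mean by at most $\kappa$, and changes $Q$ by at most $5R\kappa+R\kappa$. In particular, the two minima differ by at most $6R\kappa$. Moving a minimizer for $S'$ onto $S$ therefore gives a measure that is optimal up to $12R\kappa$. The function $\frac12\|w-2\theta\|^2+\varphi(w)$ is $1$-strongly convex, so the mean of this measure is within $\sqrt{24R\kappa}$ of $w_S(\theta)$. ∎

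Finally, we embed $\mathbb H$ in $\mathbb R^d$. Let $\mathbb B$ be the closed ball of radius $T+1$ around $o$. For $u:\mathbb H\to\mathbb R^d$, put
$$\operatorname{err}(u)=\sup_{z,z'\in\mathbb B}\Big|\,\|u(z)-u(z')\|-\sqrt{\Psi(z,z')}\,\Big| .$$

**Lemma 3.** *There is a continuous centered Gaussian field $u:\mathbb H\to\mathbb R^d$, linear in a countable array of independent standard Gaussians, such that $u(o)=0$ and:*

*(a) for every isometry $\tau$, the field $u\circ\tau^{-1}-u(\tau^{-1}o)$ has the law of $u$;*

*(b) $\mathbb E\operatorname{err}(u)\le C_0T\sqrt{k/d}$, for a universal $C_0\ge1$.*

*Proof.* Let $\bar z=(z_1,y)/z_0$, which has norm less than $1$. Define the Hilbert-space vector
$$\phi(z)=\bigoplus_{i\ge1}\frac{\bar z^{\otimes i}}{\sqrt{2i}}.$$
Then
$$\langle\phi(z),\phi(z')\rangle=-\tfrac12\log(1-\bar z\cdot\bar z')=\tfrac12\log\frac{z_0z_0'}{B(z,z')}.$$
It follows that $\phi(o)=0$ and $\|\phi(z)-\phi(z')\|^2=\Psi(z,z')$.

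Set $u=d^{-1/2}G\phi$, where $G$ is a $d\times\infty$ array of independent standard Gaussians. By (1) and Kolmogorov's criterion, $u$ has a continuous version. The law of its increments depends only on $\Psi$, which proves (a).

The matrix deviation inequality [19, Theorem 9.1.1] states that a standard Gaussian matrix $G$ with $d$ rows satisfies, for every finite set $X$,
$$\mathbb E\sup_{x\in X}\big|\|Gx\|-\sqrt d\,\|x\|\big|\le C\,\mathbb E\sup_{x\in X}|g\cdot x|,$$
where $g$ is a standard Gaussian vector. We apply it to finite subsets of $\phi(\mathbb B)-\phi(\mathbb B)$ and pass to the limit.

The map $(z_1,y)\mapsto z$ is $1$-Lipschitz from Euclidean space to $\mathbb H$, and $\mathbb B$ is the image of a ball of radius $\sinh(T+1)$. By (1), the set $\phi(\mathbb B)$ is therefore covered by $(1+2e^{T+1}/r)^{k+1}$ balls of radius $r$, and its diameter is at most $\sqrt{2T+2}$. Dudley's inequality [19, Section 8.1] bounds the Gaussian supremum by a constant times
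$$\int_0^{\sqrt{2T+2}}\sqrt{(k+1)\log(1+2e^{T+1}/r)}\,dr=O(T\sqrt k).$$
Dividing by $\sqrt d$ proves (b). ∎

### A.2 The hard distributions

From now on $d$ is larger than a universal constant, and
$$\gamma=\Big(\frac{\beta^2}{268}\Big)^2,\quad T=20\log d,\quad R=2\sqrt T,\quad\nu=\frac\gamma T,\quad k=\Big\lfloor\frac{\gamma^2d}{10^4C_0^2T^3}\Big\rfloor .$$
Call a field *faithful* if $\operatorname{err}\le\gamma/\sqrt T$. Lemma 3 gives $\mathbb E\operatorname{err}(u)\le\gamma/(100\sqrt T)$, so $u$ is faithful with probability at least $0.99$. A faithful $u$ has $\|u\|\le R$ on $\mathbb B$.

Each realization of $u$ defines a distribution $\mathcal D_u$, sampled as follows.

1. Draw an *anchor* $a$ uniformly, for hyperbolic volume, from the ball of radius $\nu$ around $o$ in $P$.
2. Draw an independent copy $\xi$ of the Gaussian field, and put $\tilde u=u+\nu\xi$.
3. For $z\in Z(a)$, let $v(z)$ be the projection of $\tilde u(z)-\tilde u(a)$ onto the ball of radius $R$ around $0$.
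4. With $S=\{(v(z),V(z)):z\in Z(a)\}$, return the function $\theta\mapsto F_S(R\theta)/(2R^2)$.

The learner receives only this function.

By Lemma 2(a), the sampled loss is $1$-smooth, with gradient $\theta-w_S(R\theta)/R$. Since $\|w_S\|\le R$, the gradient has variance at most $1$. The loss is nonnegative. It is at most $\beta/8$ at the origin, because $(0,\beta T)\in S$. Hence every $\mathcal D_u$ is admissible. We write $\mathcal L_u$ for its mean loss.

We compare $S$ with the noiseless set $S_0=\{(u(z),V(z)):z\in Z(o)\}$. Let $u$ be faithful and put $X=\sup_{\mathbb B}\|\xi\|$. For $z\in Z(a)$, projection is nonexpansive and fixes $u(z)$, so
$$\|v(z)-u(z)\|\le\|u(a)\|+2\nu X\le\nu+\gamma/\sqrt T+2\nu X.\tag{4}$$
Every point of either half-ball $Z(a),Z(o)$ is within $\nu$ of the other, as one sees by sliding it toward the other's center. Such a move changes $u$ by at most $\nu+\gamma/\sqrt T$ and $V$ by at most $\nu$. So both (4) and the Hausdorff distance between $S$ and $S_0$ are bounded by
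$$\kappa=5\gamma/\sqrt T+2\nu X.\tag{5}$$
Since $X\le\sqrt{T+1}+\operatorname{err}(\xi)$, we have $\mathbb EX\le R$ and $\mathbb E\kappa\le9\gamma/\sqrt T$. Likewise, if $\xi$ is faithful, then $\kappa\le9\gamma/\sqrt T\le1$.

**Lemma 4.** *Let $u$ be faithful and $\|\nabla\mathcal L_u(\theta)\|\le\sqrt\gamma/(2R)$. Then some $z\in Z(o)$ satisfies $\operatorname{dist}(z,o)\ge T-1$ and $\|R\theta-u(z)\|\le1$.*

*Proof.* Put $\vartheta=R\theta$. The hypothesis reads $\|\vartheta-\mathbb Ew_S(\vartheta)\|\le\sqrt\gamma/2$, so $\|\vartheta\|\le2R$. Lemma 2(c), (5) and Jensen's inequality give
$$\mathbb E\|w_S(\vartheta)-w_{S_0}(\vartheta)\|\le9\gamma+5\sqrt{18\gamma}\le31\sqrt\gamma .$$
Therefore $\|\nabla F_{S_0}(\vartheta)\|\le63\sqrt\gamma$.

Let $p$ be a minimizer in (3) for $S_0$ at $\vartheta$, lifted to a finitely supported measure on $Z(o)$. Faithfulness gives, on $Z(o)$,
$$\big|\|u(z)-u(z')\|^2-\Psi(z,z')\big|\le\frac{\gamma}{\sqrt T}\big(2\sqrt{2T}+1\big)\le4\gamma .$$
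It also gives $\|u(z)-u(\tilde z)\|\le1$ when $\operatorname{dist}(z,\tilde z)\le\beta$. For such a pair in $Z(o)$ with $z\in\operatorname{supp}p$, Lemma 2(b) implies
$$\Phi(\tilde z)\ge\Phi(z)-4\gamma-63\sqrt\gamma\ge\Phi(z)-\beta^2/4 .$$

Lemma 1 now provides an atom $z$ with $\operatorname{dist}(z,o)\ge T-1$, and places all other atoms within $60\beta$ of it. Hence $\|w_{S_0}(\vartheta)-u(z)\|\le60\beta+\gamma$. Since $\|\vartheta-w_{S_0}(\vartheta)\|\le32\sqrt\gamma$, the lemma follows. ∎

### A.3 Proof of Theorem 1

We have $k\nu^2=\Theta(d/\log^5d)$. Choose $c_1$ so that
$$c_1d/\log^5d\le k\nu^2/6\qquad\text{and}\qquad c_1/\sqrt{\log d}\le\sqrt\gamma/(2R).$$
Suppose that the event in Theorem 1 has probability at least $0.9$ under every $\mathcal D_u$. Draw $u$ at random, independently of the seed $\omega$. All probabilities below include this draw.

**Step 1: locating the outputs in $\mathbb H$.** Let $\Lambda=(a_i,\tilde u_i)_{i\le M}$ be the variables behind the first learner's samples. Let $v_1$ be the map $v$ of its first sample, and let $\theta$ be its output. Define the compact set
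$$Y=\{z\in Z(a_1):\|R\theta-v_1(z)\|\le2\}.$$
Let $\hat z=(\hat z_0,\hat z_1,\hat y)$ be the center of the smallest ball containing $Y$, which is unique in hyperbolic space. If $Y$ is empty, set $\hat z=a_1$. The point $\hat z$ is a function of $(\Lambda,\omega)$ alone. Define $\hat z'$ in the same way for the second learner.

Let $\mathcal E$ be the event that the learners succeed, and that $u$ and the noise fields $\xi_1,\xi_1'$ of their first samples are faithful. Then $\Pr[\mathcal E]\ge0.87$.

On $\mathcal E$, let $z,z'$ be the points that Lemma 4 associates with $\theta,\theta'$. Since $\kappa\le1$ in (5), the set $Y$ is nonempty, and every $\tilde z\in Y$ has $\|u(\tilde z)-u(z)\|\le4$. By faithfulness and (1), $Y$ lies within distance $26$ of $z$. Hence $\operatorname{dist}(\hat z,z)\le52$, and similarly $\operatorname{dist}(\hat z',z')\le52$.

Also, $\|u(z)-u(z')\|\le R/10+2$, so $\operatorname{dist}(z,z')\le(\sqrt T/5+3)^2+1$. For large $d$, it follows that on $\mathcal E$,
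$$\operatorname{dist}(\hat z,\hat z')\le T/10\qquad\text{and}\qquad\hat z_0\ge\cosh(T-53)\ge e^{0.8T}.\tag{6}$$

**Step 2: symmetry.** Let $\tau$ be an isometry that preserves the coordinate $z_1$. It acts on $\Lambda$ by
$$\tau\Lambda=\big(\tau a_i,\ \tilde u_i\circ\tau^{-1}-\tilde u_i(\tau^{-1}o)\big)_{i\le M}.$$
Since $Z(\tau a)=\tau Z(a)$ and $V\circ\tau=V$, this leaves every set $S$ unchanged. The samples and the output are then unchanged too, so
$$\hat z(\tau\Lambda,\omega)=\tau\,\hat z(\Lambda,\omega).\tag{7}$$

By Lemma 3(a), applied to $u$ and to each $\xi_i$, the action preserves the joint law of the fields $\tilde u_i$. These fields are independent of the anchors. Writing TV for the total variation distance between laws, we get
$$\operatorname{TV}(\tau\Lambda,\Lambda)\le M\cdot\operatorname{TV}(\tau a_1,a_1).\tag{8}$$
An orthogonal transformation of $y$ preserves the law of the anchors. By (7) and (8), *for every fixed $\omega$, the law of $\hat y$ is $O(k)$-invariant.*

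**Step 3: the pole cannot be located.** Let
$$A=\{z\in\mathbb H:z_0\ge e^{0.8T},\ \|y\|\le e^{0.5T}\}.$$
With $t=e^{-0.2T}=d^{-4}$, let $\tau$ be the isometry
$$(z_0,y_1)\mapsto(z_0\cosh t+y_1\sinh t,\ z_0\sinh t+y_1\cosh t)$$
that fixes the other coordinates. Points of $\tau A$ have $y_1\ge e^{0.6T}-2e^{0.5T}>e^{0.5T}$. Thus $A$ and $\tau A$ are disjoint.

The anchors $a_1$ and $\tau a_1$ are uniform on two balls of radius $\nu$ in $P$, whose centers are at distance $t<\nu$. Both balls contain the ball of radius $\nu-t$ around $o$. Using $\int_0^\nu\sinh^{k-1}r\,dr\ge\sinh^k\nu/(k\cosh\nu)$, we obtain
$$\operatorname{TV}(\tau a_1,a_1)\le\frac{\int_{\nu-t}^\nu\sinh^{k-1}r\,dr}{\int_0^\nu\sinh^{k-1}r\,dr}\le tk\coth\nu\le\frac{2tk}\nu .$$
Since $M,k\le d$, the right side of (8) is at most $0.02$ for large $d$. By (7), $\Pr[\hat z\in\tau A]\ge\Pr[\hat z\in A]-0.02$. Disjointness gives
$$\Pr[\hat z\in A]\le0.51.\tag{9}$$

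**Step 4: the learners agree on $k$ signs.** A coordinate of a uniform unit vector in $\mathbb R^k$ lies in $[-t,t]$ with probability at most $t\sqrt k$. By Step 2,
$$\Pr\big[\min_i|\hat y_i|<t\|\hat y\|\big]\le k^{3/2}t\le0.01.$$
Combine this with (6) and (9). With probability at least $0.87-0.51-0.01=0.35$, the event $\mathcal E$ holds and $|\hat y_i|\ge e^{0.3T}$ for every $i$.

The distance from $\hat z$ to the hyperplane $\{y_i=0\}$ is $\operatorname{arsinh}|\hat y_i|$, which is then at least $0.3T$. By (6), $\hat z'$ lies on the same side of each of these hyperplanes. Therefore
$$\Pr[\hat y\text{ and }\hat y'\text{ lie in the same open orthant}]\ge0.35.\tag{10}$$

**Step 5: they have too few samples to do so.** This step follows the argument of [14]. Let $G,\Xi_i,\Xi_i'$ be the Gaussian arrays of $u,\xi_i,\xi_i'$, and let $\bar\Xi,\bar\Xi'$ be the averages over $i$. Put
$$\rho=\frac1{1+\nu^2/M},\qquad W=\sqrt\rho\,(G+\nu\bar\Xi),\qquad W'=\sqrt\rho\,(G+\nu\bar\Xi').$$
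Then $W,W'$ are standard Gaussian arrays with entrywise correlation $\rho$.

The variable $\Lambda$ is a function of $W$, the residuals $\Xi_i-\bar\Xi$ and the anchors. The residuals and anchors of the two learners are independent of each other and of $(W,W')$. Fix $\omega$. For an open orthant $O$, define
$$\chi_O(W)=\Pr[\hat y\in O\mid W,\omega],$$
and define $\chi_O'(W')$ likewise. The probability that both vectors lie in $O$ is $\mathbb E[\chi_O(W)\chi_O'(W')]$. Both functions take values in $[0,1]$, and by Step 2 both have mean at most $2^{-k}$.

Gaussian hypercontractivity, in its two-function form [20, Section 11.1], states that $\rho$-correlated standard Gaussian vectors satisfy
$$\mathbb E[\chi(W)\chi'(W')]\le\|\chi\|_{1+\rho}\,\|\chi'\|_{1+\rho}.$$
It extends to countable arrays by martingale convergence. Summing over the $2^k$ orthants and averaging over $\omega$, we bound the probability in (10) by
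$$2^k\cdot2^{-2k/(1+\rho)}=2^{-k\nu^2/(2M+\nu^2)}\le2^{-k\nu^2/(3M)}\le\tfrac14 .$$
This contradicts (10). ∎

## B Proof of Theorem 2

Consider a protocol that uses $m$ samples per node. We have $m\ge1$, because one output law cannot serve both deterministic losses $\frac12(\theta[1]\pm1)^2$, where $\theta[1]$ is the first coordinate.

Let $d'=\min\{d,\lfloor e^{c/\delta^2}\rfloor\}$. If $d'<d_0$, the claimed bound is at most $1$ for small $c$, so assume $d'\ge d_0$. We use losses that depend only on the first $d'$ coordinates, and project the outputs onto those coordinates.

Since $2\le h\le2f$, we can split the honest nodes into nonempty sets $H,H'$ of size at most $f$. Fix $j\in H$ and $j'\in H'$, and let $\mathrm{Byz}$ be the set of the other $f$ nodes.

The first learner simulates the nodes of $H\cup\mathrm{Byz}$ under a fixed fair schedule, with $H'$ silent. All simulated nodes follow the protocol, each using $m$ of the learner's $M=nm$ samples. This is a legal execution, in which $H'$ and $f-|H'|$ nodes of $\mathrm{Byz}$ are declared faulty. So $j$ outputs almost surely, and the learner returns that output. The second learner does the same with $H'\cup\mathrm{Byz}$ and $j'$.

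Now let $H\cup H'$ be honest. The adversary runs two copies of every node of $\mathrm{Byz}$, with independent coins and independent samples from $\mathcal D$. One copy talks to $H$, and the other to $H'$. It plays the first execution until $j$ outputs, then the second until $j'$ outputs. Only afterwards does it deliver the messages between $H$ and $H'$. The outputs of $j,j'$ then have the joint law of the outputs $\theta,\theta'$ of the two isolated learners.

By smoothness, every honest output has gradient norm at most $\|\nabla\mathcal L(\bar\theta)\|+\Delta_2(\vec\theta)$. Definition 1 thus gives, for every admissible $\mathcal D$,
$$\mathbb E\|\theta-\theta'\|^2\le\delta^2,\qquad\mathbb E\max\{\|\nabla\mathcal L(\theta)\|,\|\nabla\mathcal L(\theta')\|\}^2\le4\delta^2 .$$
By Markov's inequality, the event of Theorem 1 in dimension $d'$ fails with probability at most
$$100\delta^2+\frac{4\delta^2\log d'}{c_1^2}\le100c^2+\frac{4c}{c_1^2},$$
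which is below $1/10$ for small $c$. Theorem 1 then forces
$$nm>c_1d'/\log^5d'\ge c_1\delta^{10}d'.$$
Since $d'\ge\frac12\min\{d,e^{c/\delta^2}\}$, the theorem follows. ∎

## C The Algorithms

**Lemma 5.** *If $\theta_1=0$ and $\theta_{t+1}=\theta_t-\nabla\mathcal L(\theta_t)+e_t$ with $\|e_t\|\le\delta/8$, then $\frac1J\sum_{t\le J}\|\nabla\mathcal L(\theta_t)\|^2\le\delta^2/16$.*

*Proof.* Smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac12\|\nabla\mathcal L(\theta_t)\|^2+\tfrac12\|e_t\|^2.$$
Summing over $t$ bounds the average by $2/J+\delta^2/64\le\delta^2/16$. ∎

### C.1 Proof of Theorem 3

For either algorithm, let $\theta_t^\circ$ be the trajectory obtained with exact gradients and the same seed. Lemma 5 gives $\mathbb E\|\nabla\mathcal L(\theta_*^\circ)\|^2\le\delta^2/16$.

Let $U$ be the largest distance from an honest output to $\theta^\circ_*$. Then $\Delta_2(\vec\theta)\le2U$ and $\|\nabla\mathcal L(\bar\theta)\|\le\|\nabla\mathcal L(\theta^\circ_*)\|+U$. It therefore suffices to ensure $\mathbb EU^2\le\delta^2/4$. Each node uses $Jb$ samples.

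*Silent.* The quantity $\varepsilon_t=(\mathbb E\|\theta_t^{(j)}-\theta_t^\circ\|^2)^{1/2}$ satisfies $\varepsilon_1=0$ and $\varepsilon_{t+1}\le2\varepsilon_t+b^{-1/2}$. So $\mathbb EU^2\le n4^J/b$, and $b=\lceil4^{J+1}n/\delta^2\rceil$ suffices.

If $\mathcal L$ is convex, the map $\theta\mapsto\theta-\nabla\mathcal L(\theta)$ is nonexpansive, and the factor $2$ becomes $1$. Then $\mathbb EU^2\le nJ^2/b$, and $b=O(n\delta^{-6})$ suffices.

*Silent-Round.* Let $r=\delta/8$. Two vectors $x,x'$ are rounded differently only if the earliest point in the union of their $r$-balls lies outside the intersection. The part of one ball that is outside the other has volume at most $\|x-x'\|\,\mathrm{vol}_{d-1}\,r^{d-1}$, where $\mathrm{vol}_i$ is the volume of the unit ball of $\mathbb R^i$. Since $\mathrm{vol}_{d-1}/\mathrm{vol}_d\le\sqrt d$,
$$\Pr[\mathrm{Round}_t(x)\ne\mathrm{Round}_t(x')]\le2\sqrt d\,\|x-x'\|/r .$$

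The map $\mathrm{Round}_t$ is independent of the earlier roundings and of the samples. So a given node first leaves the trajectory $\theta^\circ$ at a given step with probability at most $16\sqrt{d/b}/\delta$.

By Lemma 5 and Cauchy–Schwarz, $\|\theta_t^\circ\|\le J(\delta/4+\delta/8)\le J\delta$. Hence $U=0$ unless some node leaves this trajectory, and $U\le2J\delta$ in all cases. It follows that
$$\mathbb EU^2\le(2J\delta)^2\cdot nJ\cdot\frac{16\sqrt{d/b}}\delta ,$$
which is at most $\delta^2/4$ for some $b=O(n^2d\,\delta^{-14})$. ∎

### C.2 Proof of Theorem 4

We use two published facts, both valid for $n>3f$.

* RB-TM with $N=2$ divides the honest diameter by at least $4$. It moves the honest average by at most $4f/\sqrt h\le2\sqrt n$ times the initial diameter [1, Theorem 6].
* In Bracha's binary agreement, all honest nodes decide with probability one. They decide the same bit, and this bit was proposed by an honest node [18].

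Let $\zeta$ be the maximum of $\|g_t^{(j)}-\nabla\mathcal L(\theta_t^{(j)})\|$ over honest $j$ and $t\le J$. Each batch is fresh, so $\mathbb E\zeta^2\le nJ/b$.

By induction, $\Delta_2(\vec\theta_t)\le\zeta$ for all $t$. Indeed, the gradient step raises the diameter to at most $2\zeta+2\zeta$, and RB-TM divides it by $4$. Consequently $\|g_t^{(j)}-\nabla\mathcal L(\bar\theta_t)\|\le2\zeta$, and
$$\bar\theta_{t+1}=\bar\theta_t-\nabla\mathcal L(\bar\theta_t)+e_t,\qquad\|e_t\|\le2\zeta+8\sqrt n\,\zeta\le10\sqrt n\,\zeta .$$

If $\zeta\le\delta/(80\sqrt n)$, Lemma 5 yields a $t$ with $\|\nabla\mathcal L(\bar\theta_t)\|\le\delta/4$. All honest nodes propose $1$ for this $t$, so some index is selected.

Whenever an index $t$ is selected, an honest node proposed it, so $\|\nabla\mathcal L(\bar\theta_t)\|\le\delta/2+2\zeta$. If none is selected, the output is $0$, where $\|\nabla\mathcal L(0)\|^2\le2\mathcal L(0)\le2$. Markov's inequality now gives
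$$\mathbb E\|\nabla\mathcal L(\bar\theta)\|^2\le\frac{\delta^2}2+\Big(8+\frac{12800\,n}{\delta^2}\Big)\frac{nJ}b,\qquad\mathbb E\,\Delta_2(\vec\theta)^2\le\frac{nJ}b .$$
Both are at most $\delta^2$ for some $b=O(n^2\delta^{-6})$. Each node then uses $Jb=O(n^2\delta^{-8})$ samples. ∎
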